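# A SHORT PROOF OF POLYNOMIALITY FOR LINEAR AND CONVEX OPTIMIZATION ON JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura and Tanaka (2007) proved that a separable-convex function can be minimized on a finite jump system in $O(n^4(\log\Phi)^2)$ time, given membership and evaluation oracles and one feasible vector. Here $n$ is the dimension and $\Phi$ is the largest range of a coordinate. We give a short, self-contained proof, which lowers the bound to $O(n^3(\log\Phi)^2)$ under the same assumptions. Up to a constant, the objective is a nonnegative combination of distances to nested boxes, and one feasible vector is nearest to all of these boxes. Each coordinate of that vector can be found by a binary search that compares distances from the jump system to two boxes. We also reprove, from the exchange axioms alone, the bounds of Shioura and Tanaka for linear functions and for M-convex functions on finite constant-parity jump systems.

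**Key words.** jump system, separable-convex function, M-convex function, nested boxes, polynomial-time algorithm

**AMS subject classifications.** 90C10, 90C25, 90C27

## 1. Introduction

Jump systems, due to Bouchet and Cunningham [3], are sets of integer vectors obeying a two-step exchange axiom. They include matroids, delta-matroids, and the degree sequences of the subgraphs of a graph. This paper concerns three problems on a finite jump system $J$:

- (LFMin) minimize a linear function on $J$;
- (ScFMin) minimize a separable-convex function on $J$;
- (McFMin) minimize an M-convex function on $J$, where $J$ has constant parity.

Throughout, we are given a membership oracle for $J$, a vector in $J$, and, for the last two problems, an evaluation oracle for the objective. Shioura and Tanaka [14] showed that all three problems are then solvable in polynomial time. Our purpose is to prove this more simply. With $n$ the dimension and $\Phi$ the largest range of a coordinate on $J$, the running times are as follows.

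| Problem | Shioura and Tanaka [14] | This paper |
|---|---|---|
| (LFMin) | $O(n^2\log\Phi)$ | the same (Theorem 3.1) |
| (ScFMin) | $O(n^4(\log\Phi)^2)$ | $O(n^3(\log\Phi)^2)$ (Theorem 4.3) |
| (McFMin) | $O(n^4(\log\Phi)^2)$ | the same (Theorem 4.7) |

Every property of jump systems that we use is proved below.

### 1.1. Linear Objectives

The greedy algorithm of [3] reduces (LFMin) to maximizing or minimizing one coordinate at a time. A fast procedure for that task is given in [14], where its analysis takes nine lemmas. In Section 3 we keep the procedure and shorten the analysis. The point is that the feasible vectors of step lengths form a downward-closed set. This explains both why one pass suffices and why binary search applies.

### 1.2. Convex Objectives

Ando, Fujishige, and Naitoh [2] gave a local optimality criterion and a pseudo-polynomial algorithm for (ScFMin). The polynomial algorithm of [14] follows the domain reduction method of Shioura [12]. Besides the criterion of [2], it needs two results. One is a minimizer cut property, proved by a long case analysis. The other is the existence of a feasible vector away from the boundary, derived from the bisubmodular description of the convex hull [3], a box intersection theorem [5], and a min-max theorem of Lovász [8]. Later, Shioura [13] extended polynomial solvability to a class of neighbor systems, and Minamikawa [9] refined the cut property by adapting its original proof. We are not aware of an earlier simplification of the argument in [14].

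Our proof for (ScFMin), in Section 4.1, uses none of these ingredients. Sorting the marginal costs of the objective gives nested boxes $B_0\supseteq B_1\supseteq\dots\supseteq B_m$, each obtained from its predecessor by moving one bound by one unit. There is an optimal solution that violates the $j$th new bound exactly when $B_j$ is farther from $J$ than $B_{j-1}$ is. Its coordinates can therefore be found by independent binary searches.

The fact that some vector of $J$ is nearest to all boxes of a chain goes back to Lovász [8], and its short proof is included in Section 2. Thresholding marginal costs is also a familiar idea. It appears in Groenevelt's decomposition algorithm for polymatroids [6] and in the work of Hochbaum and Queyranne [7] on closure problems. The closest precedent is Fujishige [4], who applied a min-max theorem for $\ell_1$-distance to separable-convex minimization on bisubmodular polyhedra. Our contribution is the distance test just described and the resulting algorithm for arbitrary finite jump systems.

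Section 4.2 applies the result to weak majorization. Section 4.3 treats (McFMin). There we keep the domain reduction scheme of [12, 14], but replace its polyhedral part by an averaging argument.

## 2. Preliminaries on Jump Systems and Boxes

Let $V$ be a set of $n\ge1$ elements, let $\chi_v$ be the unit vector of $v\in V$, and put $N_1=\{\pm\chi_v\mid v\in V\}$. We write $x\cdot y$ for the inner product and $\mathbb Z_+$ for the nonnegative integers. For $x,y\in\mathbb Z^V$, let
$$\operatorname{inc}(x,y)=\{s\in N_1\mid \|x+s-y\|_1=\|x-y\|_1-1\}.$$
A *jump system* is a nonempty set $J\subseteq\mathbb Z^V$ with the following property.

**(J-EXC)** If $x,y\in J$ and $s\in\operatorname{inc}(x,y)$, then $x+s+t\in J$ for some $t\in\operatorname{inc}(x+s,y)\cup\{\mathbf 0\}$.

It has *constant parity* if the component sums of its vectors all have the same parity. A real function $f$ on such a system is *M-convex* [10] if it has the following property.

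**(M-EXC)** If $x,y\in J$ and $s\in\operatorname{inc}(x,y)$, then for some $t\in\operatorname{inc}(x+s,y)$ the vectors $x+s+t$ and $y-s-t$ lie in $J$ and satisfy $f(x+s+t)+f(y-s-t)\le f(x)+f(y)$.

A function $f:\mathbb Z^V\to\mathbb R$ is *separable-convex* if $f(x)=\sum_v f_v(x(v))$, where each difference $f_v(k)-f_v(k-1)$ is nondecreasing in $k$.

From now on $J$ is a finite jump system, and $\Phi=\max\{x(v)-y(v)\mid x,y\in J,\ v\in V\}$. As in [14], oracle calls and arithmetic operations take unit time. In time bounds, $\log\Phi$ stands for $\log(\Phi+2)$.

A *box* is a set $[a,b]=\{x\in\mathbb Z^V\mid a\le x\le b\}$ with integer vectors $a\le b$. The vectors produced by either axiom lie in every box containing $x$ and $y$. Hence both axioms are preserved by restriction to a box that meets $J$. They are also preserved by translation. The *bounding box* of $J$ is
$$\{y\in\mathbb Z^V\mid s\cdot y\le\rho(s)\ \ (s\in N_1)\},\qquad\text{where }\rho(s)=\max_{x\in J}s\cdot x .$$

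For a box $C=[a,b]$, define the $\ell_1$-distances
$$d(x,C)=\sum_{v\in V}\max\{0,\ a(v)-x(v),\ x(v)-b(v)\},\qquad d(J,C)=\min_{x\in J}d(x,C).$$
A vector $x\in J$ is *nearest to $C$* if $d(x,C)=d(J,C)$. Let $H(x,C)$ be the smallest box containing $x$ and $C$. Comparing coordinates shows that
$$y\in H(x,C)\quad\Longrightarrow\quad H(y,C)\subseteq H(x,C)\ \text{ and }\ d(y,C)\le d(x,C).\tag{2.1}$$

**Lemma 2.1** (cf. [8]). *For every $x\in J$ and every box $C$, some vector of $J\cap H(x,C)$ is nearest to $C$.*

*Proof.* Among the vectors nearest to $C$, choose $y$ with $\|y-x\|_1$ minimum. If $y\notin H(x,C)$, then some $s\in\operatorname{inc}(y,x)$ satisfies $d(y+s,C)=d(y,C)-1$. By (J-EXC), $y+s+t\in J$ for some $t\in\operatorname{inc}(y+s,x)\cup\{\mathbf 0\}$. Adding $t$ raises the distance to $C$ by at most one. So $y+s+t$ is also nearest to $C$ and is closer to $x$, a contradiction. □

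**Lemma 2.2** (cf. [8]). *For boxes $C_1\supseteq\dots\supseteq C_m$, some vector of $J$ is nearest to all of them.*

*Proof.* By induction, let $x\in J$ be nearest to $C_1,\dots,C_{m-1}$. By Lemma 2.1, take $y\in J\cap H(x,C_m)$ nearest to $C_m$. For $i<m$ we have $y\in H(x,C_i)$, so $d(y,C_i)\le d(x,C_i)$ by (2.1). □

## 3. The Greedy Algorithm for Linear Objectives

This section deals with the problem
$$\text{(LFMin)}\qquad\text{Minimize } w\cdot x\quad\text{subject to } x\in J,$$
where $w\in\mathbb R^V$.

### 3.1. The Algorithm

**Algorithm GREEDY** ([3])

- **Step 0:** Number the elements of $V$ so that $|w(v_1)|\ge\dots\ge|w(v_n)|$. Let $s_i=-\chi_{v_i}$ if $w(v_i)>0$, and $s_i=\chi_{v_i}$ otherwise. Put $J_0=J$.
- **Step 1:** For $i=1,\dots,n$, find a maximizer $x_i$ of $s_i\cdot y$ over $y\in J_{i-1}$, and put $J_i=\{y\in J_{i-1}\mid y(v_i)=x_i(v_i)\}$.
- **Step 2:** Output $x_n$.

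**Theorem 3.1.** *Given a membership oracle for a finite jump system $J$ and a vector in $J$, GREEDY solves (LFMin) in $O(n^2\log\Phi)$ time.*

*Proof.* Let $C_i$ be the face of the bounding box on which $s_h\cdot y=\rho(s_h)$ for all $h\le i$. For $y\in J$ we have $d(y,C_i)=\sum_{h\le i}(\rho(s_h)-s_h\cdot y)$. Thus $x_n$ minimizes $(d(y,C_1),\dots,d(y,C_n))$ lexicographically, and by Lemma 2.2 it minimizes every entry. It is optimal because, with $w(v_{n+1})=0$,
$$w\cdot y=\text{constant}+\sum_{i=1}^n\bigl(|w(v_i)|-|w(v_{i+1})|\bigr)\,d(y,C_i)\qquad(y\in J).$$
The time bound follows from $n$ applications of Theorem 3.2 below, each started at the vector found last. □

### 3.2. Optimization of a Single Coordinate

Let $K$ be $J$ or its nonempty intersection with a given box. Fix $s\in N_1$ and put $T=N_1\setminus\{s,-s\}$. The following procedure is from [14, Section 3.2].

**Procedure MAXIMIZE$(K,s)$**

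- **Step 0:** Let $x$ be the given vector $x_0\in K$.
- **Step 1:** Replace $x$ by $x+\alpha s$, with $\alpha\in\mathbb Z_+$ the largest value for which this vector is in $K$.
- **Step 2:** For each $t\in T$ in turn, replace $x$ by $x+\gamma(s+t)$, with $\gamma\in\mathbb Z_+$ the largest value for which this vector is in $K$.
- **Step 3:** Output $x$.

**Theorem 3.2.** *Given a membership oracle for $J$ and a vector in $K$, MAXIMIZE finds a maximizer of $s\cdot y$ over $K$ in $O(n\log\Phi)$ time. In particular, the bounding box of $K$ can be computed in $O(n^2\log\Phi)$ time.*

The next two subsections prove this theorem.

#### 3.2.1. Validity

Translate $K$ so that $x=\mathbf 0$ after Step 1. Let $s=\pm\chi_u$, and define
$$g(y)=s\cdot y-\sum_{v\ne u}|y(v)|.$$
Part (i) of the next lemma corresponds to [14, Lemma 3.6].

**Lemma 3.3.** *Let $y\in K$.*

(i) *We have $g(y)\le0$.*

(ii) *If $g(y)=0$, and $t\in T$ satisfies $t\cdot y>0$, then $y-s-t\in K$.*

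*Proof.* Suppose that $t\in T$ and $t\cdot y>0$. By (J-EXC), $y'=y-t+q\in K$ for some $q\in\operatorname{inc}(y-t,\mathbf 0)\cup\{\mathbf 0\}$. A unit step toward $\mathbf 0$ raises $g$ by one, except that the step $-s$ lowers it by one. Hence $g(y')\ge g(y)$, with equality only if $q=-s$.

Since $\|y'\|_1<\|y\|_1$, repeating this move leads from any $y\in K$ to a vector $\alpha s\in K$ with $g(y)\le g(\alpha s)=\alpha$. Step 1 ensures $\alpha\le0$, which proves (i). Under the hypotheses of (ii), part (i) forces $g(y')=g(y)$, and so $q=-s$. □

For $\beta\in\mathbb Z_+^T$, put $y_\beta=\sum_{t\in T}\beta(t)(s+t)$, and let $D=\{\beta\in\mathbb Z_+^T\mid y_\beta\in K\}$. We have
$$g(y_\beta)=2\sum_{v\neq u}\min\{\beta(\chi_v),\beta(-\chi_v)\}\ge0 .$$
If $\beta\in D$, then $g(y_\beta)=0$ by (i). So $\beta(t)>0$ implies $\beta(-t)=0$ and $t\cdot y_\beta>0$. By (ii), lowering $\beta(t)$ by one then keeps $\beta$ in $D$. Thus *$D$ is downward closed in $\mathbb Z_+^T$*.

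Step 2 starts from $\beta=\mathbf 0$ and raises each component in turn as far as $D$ allows. Since $D$ is downward closed, it ends at a maximal element $\beta$ of $D$. Suppose that $y_\beta$ does not maximize $s\cdot y$. Then (J-EXC) gives $y_\beta+s+t\in K$ for some $t\in T\cup\{\mathbf 0,s\}$. The case $t\in T$ contradicts the maximality of $\beta$, and the other two cases contradict (i).

#### 3.2.2. Time Complexity

Let $\bar\alpha$ be the step length in Step 1. By (J-EXC), consecutive points of $K$ on a line in direction $s$ are at most two apart. So for $\alpha\in\mathbb Z_+$, the set $\{x_0+\alpha s,\ x_0+(\alpha+1)s\}$ meets $K$ exactly when $\alpha\le\bar\alpha$. In Step 2 the feasible values of $\gamma$ form an interval starting at $0$, because $D$ is downward closed.

Each of the $2n-1$ step lengths is therefore found by doubling and bisection with $O(\log\Phi)$ queries. A query changes at most two coordinates of the current vector, so the box constraints are checked in constant time. This proves Theorem 3.2. □

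## 4. Polynomial-Time Algorithms for Convex Objectives

We turn to minimizing $f$ over $J$, where $f$ is separable-convex on $\mathbb Z^V$ in (ScFMin) and M-convex on $J$ in (McFMin). The algorithms come first. The four statements supporting them are proved in Section 4.4.

### 4.1. Minimizing a Separable-Convex Function by Comparing Distances

Let $c$ minimize $f$ over the bounding box of $J$. Translate $J$ and $f$ so that $c$ becomes the origin. Then $\rho(s)\ge0$ for all $s\in N_1$.

A *level* is a pair $(s,k)$ with $s\in N_1$ and $k\in\{1,\dots,\rho(s)\}$. A vector $y$ *reaches* this level if $s\cdot y\ge k$. The *cost* of the level is
$$\sigma(s,k)=f(ks)-f((k-1)s).$$
Costs are nondecreasing in $k$ by convexity, and hence nonnegative by the choice of $c$.

Fix a numbering $\iota$ of $N_1$. Let $e_1,\dots,e_m$ be the levels in decreasing lexicographic order of the *key* $(\sigma(s,k),k,\iota(s))$. For fixed $s$, the key increases strictly with $k$. So the levels of direction $s$ that remain after deleting $e_1,\dots,e_j$ are $(s,1),\dots,(s,r_j(s))$ for some $r_j(s)\ge0$. Define
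$$B_j=\{y\in\mathbb Z^V\mid s\cdot y\le r_j(s)\ \ (s\in N_1)\}\qquad(j=0,\dots,m).$$
These boxes shrink from the bounding box $B_0$ to $B_m=\{\mathbf 0\}$. Their distances from $J$ determine an optimal solution.

**Theorem 4.1** (distance test). *(ScFMin) has an optimal solution $x_*$ such that, for all $j=1,\dots,m$,*
$$x_*\text{ reaches }e_j\iff d(J,B_j)>d(J,B_{j-1}).$$

**Theorem 4.2.** *Given a membership oracle for $J$, a vector in $J$, and a box $C$, a vector of $J$ nearest to $C$ can be found in $O(n^2\log\Phi)$ time.*

The proofs are in Sections 4.4.1 and 4.4.2. The following algorithm computes the vector $x_*$ of Theorem 4.1. It never writes down the list of levels, nor does it need the index $j$ of a level.

**Algorithm NESTED_BOXES**

- **Step 0:** Compute the bounding box and $c$, and translate as above.
- **Step 1:** For each $s\in N_1$, find $\kappa(s)=\max\{0,s\cdot x_*\}$ by binary search in $\{0,\dots,\rho(s)\}$. To decide whether $\kappa(s)\ge k$, where $(s,k)=e_j$, proceed as follows.
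  - **Step 1-1:** For each $t\in N_1$, count by binary search the levels of direction $t$ whose key is smaller than that of $(s,k)$. These counts are the bounds $r_j(t)$ of $B_j$. Raising the bound for $s$ by one gives $B_{j-1}$.
  - **Step 1-2:** Answer yes exactly when $d(J,B_j)>d(J,B_{j-1})$.
- **Step 2:** Output $c+\sum_{s\in N_1}\kappa(s)s$, which is $x_*$ in the original coordinates.

**Theorem 4.3.** *Let $J$ be a finite jump system and $f$ a separable-convex function. Given a membership oracle for $J$, an evaluation oracle for $f$, and a vector in $J$, NESTED_BOXES solves (ScFMin) in $O(n^3(\log\Phi)^2)$ time.*

*Proof.* The output is optimal by Theorem 4.1. Step 0 takes $O(n^2\log\Phi)$ time by Theorem 3.2, since each $c(v)$ is found by binary search on the sign of $f_v(k)-f_v(k-1)$. Step 1 makes $O(n\log\Phi)$ tests. In each test, Step 1-1 takes $O(n\log\Phi)$ time, and Step 1-2 takes $O(n^2\log\Phi)$ time by Theorem 4.2. □

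### 4.2. Application to Weak Majorization

A vector of $J$ is *least weakly submajorized* if, for every $j$, it minimizes the sum of the $j$ largest components over $J$. It is *least weakly supermajorized* if its negative is least weakly submajorized in $-J$. Ando [1] proved that such vectors exist, and [14] computes them in $O(n^4(\log\Phi)^2)$ time.

**Corollary 4.4.** *Given a membership oracle for a finite jump system $J$ and a vector in $J$, vectors of both kinds can be found in $O(n^3(\log\Phi)^2)$ time.*

*Proof.* From the bounding box, obtain integers $p\le q$ with $J\subseteq\{p,\dots,q\}^V$. Put $C_k=\{p,\dots,k\}^V$ for $p\le k\le q$. On $J$ we have
$$\sum_{k=p}^q d(y,C_k)=\frac12\sum_{v\in V}(y(v)-p)(y(v)-p+1).$$
Minimize the right-hand side by Theorem 4.3. By Lemma 2.2, the minimizer is nearest to every $C_k$. It is least weakly submajorized because the sum of the $j$ largest components of $y\in J$ equals $\min_{p\le k\le q}\{jk+d(y,C_k)\}$. For the second kind, apply this to the jump system $-J$. □

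### 4.3. Minimizing an M-convex Function by Domain Reduction

Let $f$ be M-convex on a finite constant-parity jump system $J$. Part (i) of the next lemma is due to Murota [10], and part (ii) is a form of the minimizer cut property of Murota and Tanaka [11].

**Lemma 4.5.** *Let $x\in J$. Choose $s,t\in N_1$ so that $z=x+s+t$ lies in $J$ and $f(z)$ is minimum. (The choice $t=-s$ is allowed.)*

(i) *If $f(z)=f(x)$, then $x$ minimizes $f$.*

(ii) *If $f(z)<f(x)$, then some minimizer $y$ of $f$ satisfies $t\cdot y\ge t\cdot z>t\cdot x$.*

**Lemma 4.6.** *Let $[a,b]$ be the bounding box of the domain $J$ of $f$, and put*
$$\delta(v)=\max\left\{0,\ \left\lceil\frac{b(v)-a(v)}{2n}\right\rceil-2\right\}\qquad(v\in V).$$
*Then some $x\in J$ satisfies $a+\delta\le x\le b-\delta$.*

The proofs are in Sections 4.4.3 and 4.4.4. We apply both lemmas to restrictions of $f$ to boxes.

**Algorithm DOMAIN_REDUCTION** (cf. [12, 14])

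- **Step 0:** Put $K=J$, and let $z$ be the given vector in $J$.
- **Step 1:** Starting from $z$, compute the bounding box $[a,b]$ of $K$ and the corresponding $\delta$. Find $x\in J\cap[a+\delta,b-\delta]$ by Theorem 4.2.
- **Step 2:** Choose $s,t\in N_1$ minimizing $f(x+s+t)$ subject to $x+s+t\in K$, and put $z=x+s+t$. If $f(z)=f(x)$, output $x$ and stop.
- **Step 3:** Replace $K$ by $\{y\in K\mid t\cdot y\ge t\cdot x+1\}$ and return to Step 1.

**Theorem 4.7.** *Let $f$ be M-convex on a finite constant-parity jump system $J$. Given a membership oracle for $J$, an evaluation oracle for $f$, and a vector in $J$, DOMAIN_REDUCTION solves (McFMin) in $O(n^4(\log\Phi)^2)$ time.*

*Proof.* The set $K$ is always the intersection of $J$ with a box, so $K=J\cap[a,b]$ in Step 1. By Lemma 4.6, the vector $x$ exists and lies in $K$. By Lemma 4.5, $K$ always contains $z$ and a minimizer of $f$ over $J$, and the output is optimal. An iteration takes $O(n^2\log\Phi)$ time by Theorems 3.2 and 4.2.

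Suppose that Step 3 is executed with $t=\pm\chi_u$, and let $\ell=b(u)-a(u)$. Then $\ell\ge1$, because $z(u)\ne x(u)$. The range of coordinate $u$ drops by at least
$$\delta(u)+1\ \ge\ \frac{\delta(u)+2}{2}\ \ge\ \frac{\ell}{4n}.$$
So each coordinate is cut $O(n\log\Phi)$ times, and there are $O(n^2\log\Phi)$ iterations. □

### 4.4. Proofs

#### 4.4.1. The Distance Test

We prove Theorem 4.1. For $y\in J$, the distance $d(y,B_j)=\sum_{s\in N_1}\max\{0,\ s\cdot y-r_j(s)\}$ counts the levels among $e_1,\dots,e_j$ that $y$ reaches. Hence
$$d(y,B_j)-d(y,B_{j-1})=\begin{cases}1&\text{if $y$ reaches $e_j$,}\\0&\text{otherwise.}\end{cases}\tag{4.1}$$
By separability, $f(y)-f(\mathbf 0)$ is the total cost of the levels that $y$ reaches. Let $\sigma_j$ be the cost of $e_j$, and put $\sigma_{m+1}=0$. Since $d(y,B_0)=0$, equation (4.1) and summation by parts give
$$f(y)=f(\mathbf 0)+\sum_{j=1}^m(\sigma_j-\sigma_{j+1})\,d(y,B_j)\qquad(y\in J).\tag{4.2}$$
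By Lemma 2.2, some $x_*\in J$ is nearest to all of $B_0,\dots,B_m$. The coefficients in (4.2) are nonnegative, so $x_*$ is optimal. Equation (4.1) with $y=x_*$ is the required equivalence. □

#### 4.4.2. Finding a Vector Nearest to a Box

We prove Theorem 4.2. The procedure is essentially that of [14, Section 4.4.3], run here without assuming that $C=[a,b]$ meets $J$.

**Procedure NEAREST$(J,C)$**

- **Step 0:** Let $x$ be the given vector in $J$.
- **Step 1:** For each $v\in V$ in turn, do the following. If $x(v)<a(v)$, replace $x$ by a vector of $J\cap H(x,C)$ with largest $v$th coordinate. If $x(v)>b(v)$, replace it by one with smallest $v$th coordinate.
- **Step 2:** Output $x$.

This takes $O(n^2\log\Phi)$ time by Theorem 3.2. Just after $v$ is treated, one of the following holds.

- We have $a(v)\le x(v)\le b(v)$. Then every $y\in H(x,C)$ satisfies $a(v)\le y(v)\le b(v)$.
- The value $x(v)$ is still outside this interval, on the same side as before. Then every $y\in J\cap H(x,C)$ has $y(v)=x(v)$. Indeed, the choice of $x$ excludes values on one side of $x(v)$, and the box $H(x,C)$ excludes those on the other.

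By (2.1), the box $H(x,C)$ never grows, so these conclusions about $y$ persist. At termination, all vectors of $J\cap H(x,C)$ thus have the same distance to $C$. One of them is nearest to $C$ by Lemma 2.1, and hence so is $x$. □

#### 4.4.3. Optimality and Cuts for M-convex Functions

We prove Lemma 4.5 by the usual exchange arguments.

(i) Suppose that $x$ is not a minimizer. Choose $y\in J$ with $f(y)<f(x)$ and $\|y-x\|_1$ minimum, and take $p\in\operatorname{inc}(x,y)$. By (M-EXC), there is $q\in\operatorname{inc}(x+p,y)$ with
$$f(x+p+q)+f(y-p-q)\le f(x)+f(y).$$
The vector $y-p-q$ is closer to $x$ than $y$ is, so $f(y-p-q)\ge f(x)$. Therefore $f(z)\le f(x+p+q)\le f(y)<f(x)$.

(ii) Since $z\neq x$, we have $s\ne-t$, and so $t\cdot z>t\cdot x$. Choose a minimizer $y$ with $t\cdot y$ maximum, and suppose that $t\cdot y<t\cdot z$. Then $-t\in\operatorname{inc}(z,y)$. By (M-EXC), there is $q\in\operatorname{inc}(z-t,y)$ with
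$$f(x+s+q)+f(y+t-q)\le f(z)+f(y).$$
The choice of $z$ gives $f(x+s+q)\ge f(z)$, so $y+t-q$ is also a minimizer. The step $t$ leads from $z-t$ away from $y$, so $q\ne t$. Hence $t\cdot(y+t-q)>t\cdot y$, a contradiction. □

#### 4.4.4. Existence of a Central Vector

We prove Lemma 4.6. For each $s\in N_1$, take a maximizer of $s\cdot y$ over $J$. The mean $\mu$ of these $2n$ vectors satisfies
$$a+\frac{b-a}{2n}\ \le\ \mu\ \le\ b-\frac{b-a}{2n}.\tag{4.3}$$
Among all families of $2n$ vectors of $J$ with mean $\mu$, repetitions allowed, choose one with the smallest sum of squared Euclidean norms.

Suppose that two members $x,y$ satisfy $y(u)\ge x(u)+3$ for some $u$. Apply (M-EXC) with $s=\chi_u$, and put $h=s+t$. Replacing $x,y$ by $x+h,\ y-h\in J$ preserves the mean and lowers the sum of squared norms by
$$2\sum_{v\in V}h(v)\bigl(y(v)-x(v)-h(v)\bigr).$$
Every term is nonnegative, because $x+h$ lies coordinatewise between $x$ and $y$. The term for $u$ is positive, because $h(u)\in\{1,2\}$. This contradicts the choice of the family.

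So the members differ by at most two in each coordinate, and any member $x$ has $|x(v)-\mu(v)|\le2$ for all $v$. Since $x$ is an integer vector in $[a,b]$, (4.3) gives $a+\delta\le x\le b-\delta$. □
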